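# How Much Memory Does Patch Retrieval Need? Matching Bounds for Softmax Denoisers of Markov Images

Claude

*Autonomous unpublished manuscript*

## Abstract

How many stored entries does a retrieval-based denoiser need to approach the Bayes risk? We study this question for the patchwise linear denoiser (PLD) of Kang, Chen and Cheng, and for every softmax retrieval whose logits are affine in the noisy image. At any fixed noise level, we give an exponentially local, three-valued Markov random field on a spanning tree of the pixel grid for which excess risk $\epsilon$ requires $\exp(\Omega(\log^2(1/\epsilon)))$ entries. The bound allows arbitrary learned keys and biases, provided the values are polynomially bounded in $1/\epsilon$ and the image side is at least $\log(1/\epsilon)$. Plain cropping attains it up to the constant in the exponent. On a sufficiently deep binary tree, the requirement becomes $\exp(\epsilon^{-\Theta(1)})$. On a sufficiently large nearest-neighbor grid, we prove the $\log^2$ bound for PLDs with independent training images and a fixed metric of bounded operator norm. In contrast, at sufficiently weak coupling, a GELU network with one hidden layer needs only $O(\epsilon^{-1}\log^2(1/\epsilon))$ units on all these priors. For Gaussian priors with bounded covariance, a rank-one PLD needs only $O(\epsilon^{-1}\log(1/\epsilon))$ images.

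## 1 Introduction

Patch retrieval is a widely used model of how diffusion models generalize. Each output pixel is a softmax average of training pixels, with weights computed from a restricted view of the noisy image (Kamb and Ganguli, 2025; Niedoba et al., 2025; Lukoianov et al., 2025). Kang, Chen and Cheng (2026), henceforth KCC, collect these estimators into one family, the PLD, which allows any linear aggregator and any metric. They show that Gaussian Markov random fields (MRFs) are exponentially local, and that a PLD with sufficient aggregation equals the empirical local denoiser. They leave its population risk open.

Locality alone suggests a poor rate. A grid context of radius $r$ has bias $e^{-cr}$, but it contains about $r^2$ pixels, so estimating its conditional mean may take $e^{Cr^2}$ images. A PLD can, however, compress its context, and KCC also propose replacing the training images with a learned memory. We ask: *Can a better linear aggregator, a better metric, or a learned softmax memory turn exponential locality into a polynomial rate?*

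We answer this question with three results. Related work is discussed in Appendix A.

**(1) A lower bound for learned softmax memories.** For a weakly coupled three-valued MRF on a tree, excess risk below $e^{-Cr}$ requires a memory exponential in the number of pixels within distance $r$ (Thm. 1). Keys and biases are unrestricted, and values may be as large as $e^{O(r)}$. On graphs with cycles, the bound holds under a mean-square condition on the keys.

**(2) Optimality of the empirical local denoiser.** Cropping matches the lower bound up to constants in the exponent (Thm. 2, Cors. 3 and 4). Thus exponential locality does not yield a polynomial risk bound for PLDs, however the aggregator is chosen.

**(3) Two ways around the barrier.** At sufficiently weak coupling, unnormalized GELU retrieval has a nearly $1/R$ rate with $R$ entries on the same priors (Thm. 5). For Gaussian priors with bounded covariance, linear compression has a nearly $1/n$ rate with $n$ images (Prop. 6).

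## 2 Background and Problem Setup

Let $X\in\mathbb R^M$ be an image with scalar pixels. Observe $Y=X+\sigma Z$, where $Z\sim\mathcal N(0,I)$ is independent of $X$ and $\sigma>0$ is fixed. For a graph $G_0=([M],E_0)$, let $B_r(m)$ be the ball of radius $r$ around pixel $m$. Define the global denoiser, local denoiser and excess risk by

$$D(y)=\mathbb E[X_m\mid Y=y],\qquad D^r(y)=\mathbb E[X_m\mid Y_{B_r(m)}=y_{B_r(m)}],\qquad \mathcal E(F)=\mathbb E|F(Y)-D(Y)|^2 .$$

A prior is *exponentially local* if $\mathcal E(D^r)\le Ce^{-cr}$ for all $m$ and $r$ (KCC, Assump. 1). None of our constants depends on $M$, $G_0$ or $m$.

**Definition 1 (Softmax retrieval).** A softmax retrieval with $n$ entries is a function

$$F(y)=\sum_{i=1}^n\pi_i(y)v_i,\qquad \pi_i(y)=\frac{e^{k_i\cdot y+c_i}}{\sum_{j=1}^n e^{k_j\cdot y+c_j}},$$

with keys $k_i\in\mathbb R^M$, biases $c_i\in\mathbb R$ and values $v_i\in\mathbb R$.

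A PLD with aggregator $S$, precision $\Gamma$ and training images $x^{(i)}$ has logits $-\frac12(y-x^{(i)})^\top A(y-x^{(i)})$ and values $x^{(i)}_m$. We call $A=S^\top\Gamma S$ its *metric*. The term $y^\top Ay$ cancels in the softmax, so a PLD is a softmax retrieval with keys $Ax^{(i)}$. KCC's Theorem 3 takes $\Gamma=(\sigma^2SS^\top)^{-1}$, which makes $A$ equal to $\sigma^{-2}$ times an orthogonal projection. The *cropped PLD* is the case where $S$ selects the pixels in $B_r(m)$.

Definition 1 also covers cross-attention to a learned memory when the query is affine in $y$. A sum of $H$ heads with $R$ entries each is a softmax retrieval with $R^H$ entries: index the entries by $H$-tuples, and add the keys, biases and values.

**Definition 2 (On–off prior).** Let $G_0$ have maximum degree at most four, and let $0<\theta<1$. Draw $s\in\{\pm1\}^M$ with probability proportional to $\prod_{uv\in E_0}(1+\theta s_us_v)$. Set $X_u=0$ if $s_u=-1$. Otherwise, let $X_u$ be an independent uniform sign.

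This is an MRF on $G_0$ in which every image in $\{-1,0,1\}^M$ has positive probability.

On a square grid whose side is a power of two, we use the following *dyadic tree*. Build the trees of the four quadrants recursively, and join them with three edges of the central $2\times2$ block. The prior on this tree is also an MRF with respect to the full grid.

## 3 Softmax retrieval needs memory exponential in the context size

**Theorem 1 (Memory lower bound, informal).** *Consider the on–off prior, a sufficiently large radius $r$, and a softmax retrieval with values bounded by $e^{O(r)}$. Assume either that $G_0$ is a tree and $\theta\le1/128$, or that every key has bounded mean square on $B_r(m)\setminus\{m\}$. Then excess risk below $e^{-Cr}$ requires $\log n\gtrsim |B_r(m)|-1$. The full statement is in Appendix C.3.*

The proof compares the two denoisers along a line. As a function of any pixel in $B_r(m)$, the Bayes denoiser has a complex pole near the real axis, of strength at least $e^{-O(r)}$. A small memory cannot reproduce all these poles: its softmax weights are nearly constant along a long segment almost parallel to one coordinate axis. The retrieval is therefore bounded and analytic in a large complex disc around that segment.

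The main difficulty is to find the segment when the keys are arbitrarily large. Its direction must adapt to the input, yet its points must remain typical observations. We construct it by optimal transport (Lemma 8).

**Theorem 2 (Locality and the risk of cropping).** *For the on–off prior with $\theta\le1/128$, we have $|D(y)-D^r(y)|\le2^{-r}$ for all $y$. The cropped PLD $F$ built from $n$ independent training images satisfies*

$$\mathbb E\,\mathcal E(F)\le 4^{-r}+4\cdot3^{|B_r(m)|}/n .$$

The two theorems determine the order of the logarithm of the required memory on the dyadic tree, and its polynomial growth in $1/\epsilon$ on the binary tree.

**Corollary 3 (Optimal memory size).** *Fix $\sigma>0$, $0<\theta\le1/128$ and $q\ge0$. There are $c,C>0$ such that the following holds for the on–off prior, every pixel and all sufficiently small $\epsilon$. Suppose a sum of $H$ softmax retrievals, each with $R\ge2$ entries and values bounded by $\epsilon^{-q}$, has excess risk at most $\epsilon$.*

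*(a) On a dyadic tree of side at least $\log(1/\epsilon)$, necessarily $H\log R\ge c\log^2(1/\epsilon)$. A cropped PLD attains expected excess risk at most $\epsilon$ with $\log n\le C\log^2(1/\epsilon)$.*

*(b) On a complete binary tree of depth at least $\log(1/\epsilon)$, necessarily $H\log R\ge\epsilon^{-c}$. A cropped PLD attains expected excess risk at most $\epsilon$ with $\log n\le\epsilon^{-C}$.*

These lower bounds hold for every choice of parameters. They therefore cover masks and metrics fitted to the data, selected or synthetic training sets, and memories optimized with full knowledge of the prior.

**Corollary 4 (Nearest-neighbor grid).** *Fix $\sigma>0$, $0<\theta<1$ and $\Lambda_0>0$. There is $C>0$ such that the following holds for all $n\ge2$. Consider the on–off prior on the full square grid, whose side is a power of two and at least $C\sqrt{\log n}$. Fix any PLD metric with $\|A\|_2\le\Lambda_0$. With probability at least $1-1/n$ over $n$ independent training images,*

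$$\mathcal E(F)\ge\exp(-C\sqrt{\log n}).$$

*If $\theta\le1/128$ and $n$ is large, a cropped PLD has expected excess risk at most $\exp(-c\sqrt{\log n})$ for some $c>0$.*

Taking $\Lambda_0=\sigma^{-2}$ covers the estimator of KCC's Theorem 3 for every fixed aggregator $S$.

## 4 Signed retrieval and Gaussian priors avoid the barrier

KCC find experimentally that GELU retrieval outperforms softmax retrieval. For affine queries, the next theorem and Corollary 3 give a separation between the two. It is superpolynomial on the dyadic tree and exponential on the binary tree.

**Theorem 5 (GELU retrieval).** *For every $\sigma>0$ there are $\theta_0,C>0$ such that the following holds. For every on–off prior with $\theta\le\theta_0$ and every $R\ge3$, some network $F(y)=\sum_{i=1}^R v_i\,\mathrm{gelu}(k_i\cdot y+c_i)$ satisfies*

$$\sum_i|v_i|\le C\log R,\qquad \mathcal E(F)\le C\log^2R/R .$$

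The Gaussian reference model of KCC does not exhibit the barrier, because its Bayes denoiser is itself a linear aggregate.

**Proposition 6 (Gaussian priors).** *Let $X\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. Take $S=e_m^\top\Sigma(\Sigma+\sigma^2I)^{-1}$ and $\Gamma=(\sigma^2SS^\top)^{-1}$. The PLD built from $n\ge2$ independent images satisfies $\mathbb E\,\mathcal E(F)\le C\log n/n$, where $C$ depends only on $\sigma$ and an upper bound for $\|\Sigma\|_2$.*

## 5 Conclusion and limitations

For the weakly coupled on–off prior on a large dyadic tree, the best excess risk of any PLD with $n$ entries and values in $[-1,1]$ is $\exp(-\Theta(\sqrt{\log n}))$, and cropping attains this rate. A polynomial rate is available on the same prior, but it requires leaving the class of softmax retrievals with affine logits and polynomially bounded values.

The lower bounds do not cover layer normalization, query-dependent gains, attention aggregators or stacked layers, so they are not lower bounds for a full diffusion transformer. On graphs with cycles we need a bound on the keys, and we do not know whether it can be removed. The results concern one fixed noise level, and the constants are not optimized. Theorem 5 concerns approximation and makes no claim about training.

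## References

- Agapiou, Papaspiliopoulos, Sanz-Alonso and Stuart (2017). Importance sampling: intrinsic dimension and computational cost. *Statist. Sci.* 32.
- Alon, Karp, Peleg and West (1995). A graph-theoretic game and its application to the $k$-server problem. *SIAM J. Comput.* 24.
- Amsel, Yehudai and Bruna (2024). On the benefits of rank in attention layers. arXiv:2407.16153.
- Barron (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39.
- Caffarelli (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214.
- Chatterjee and Diaconis (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* 28.
- Cordero-Erausquin (2002). Some applications of mass transport to Gaussian-type inequalities. *Arch. Ration. Mech. Anal.* 161.
- Cordero-Erausquin and Figalli (2019). Regularity of monotone transport maps between unbounded domains. *Discrete Contin. Dyn. Syst.* 39.
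- Crouse, Nowak and Baraniuk (1998). Wavelet-based statistical signal processing using hidden Markov models. *IEEE Trans. Signal Process.* 46.
- Fortuin, Kasteleyn and Ginibre (1971). Correlation inequalities on some partially ordered sets. *Comm. Math. Phys.* 22.
- Gottwald, Liu, Marzouk, Reich and Tong (2025). Localized diffusion models. Preprint.
- Hsu (2026). Lower bounds for one-layer transformers that compute parity. arXiv:2605.12171.
- Hua, Song and Tudose (2026). On Talagrand's convexity conjecture. arXiv:2605.10908.
- Hunt, Kamb and Ganguli (2026). An exact information theory of generalization phase transitions in Bayesian diffusion models. arXiv:2607.08041.
- Jung and Shah (2006). Local approximate inference algorithms. arXiv:cs/0610111.
- Kamb and Ganguli (2025). An analytic theory of creativity in convolutional diffusion models. *ICML*.
- Kang, Chen and Cheng (2026). How do DiTs denoise? An aggregator–predictor view of attention and MLPs. arXiv:2610.29854.
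- Lukoianov et al. (2025). Locality in image diffusion models emerges from data statistics. *NeurIPS*.
- McCann (1997). A convexity principle for interacting gases. *Adv. Math.* 128.
- Niedoba et al. (2025). Towards a mechanistic explanation of diffusion model generalization. *ICML*.
- Rebeschini and van Handel (2015). Can local particle filters beat the curse of dimensionality? *Ann. Appl. Probab.* 25.
- Weitz (2006). Counting independent sets up to the tree threshold. *STOC*.

## Appendix A. Related Literature

**Sample size for local retrieval.** Rebeschini and van Handel (2015) balance exponentially decaying bias against variance exponential in block size for local particle filters. They suggest that a slower rate than Monte Carlo is likely unavoidable. Theorem 2 follows their approach, and Gottwald et al. (2025) study a related tradeoff for diffusion models.

The closest obstruction for denoisers is due to Hunt, Kamb and Ganguli (2026). They place the memorization threshold where $\log n$ equals the mutual information between the restricted observation and the image. Chatterjee and Diaconis (2018) prove an entropy threshold for importance sampling. Both concern random samples with likelihood weights. Neither rules out a compressed observation or an optimized memory, which Theorem 1 does in its setting.

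**Approximation by attention and MLPs.** Amsel et al. (2024) and Hsu (2026) prove lower bounds for attention over input tokens. Here the keys and values are parameters, and their number is the resource. Theorem 5 uses the Fourier sampling method of Barron (1993); the additional step is a dimension-free Fourier bound for the Bayes denoiser.

**Transport and analyticity.** Lemma 8 combines Caffarelli's contraction theorem, the entropy calculation of Cordero-Erausquin (2002), and the convexity argument of McCann (1997). Softmax decompositions with log-concave weights also appear in Hua, Song and Tudose (2026). The weighted Cauchy formula in Appendix C.3 is a classical device of Carleman.

**Tree priors.** On–off states on trees are familiar from wavelet image models (Crouse et al., 1998). The dyadic tree resembles the low-stretch grid trees of Alon et al. (1995).

## Appendix B. Proofs

### B.1 Notation

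Write $\varphi$ for the standard Gaussian density and $\|\cdot\|$ for the Euclidean norm, unless another norm is specified. Set

$$\lambda(y)=e^{-1/(2\sigma^2)}\cosh(y/\sigma^2),\qquad \tau=\frac{\lambda-1}{\lambda+1},\qquad \tau_u=\tau(y_u).$$

The function $\lambda$ is the likelihood ratio of $s_u=1$ to $s_u=-1$. The posterior of $s$ is therefore proportional to $\prod_{uv\in E_0}(1+\theta s_us_v)\prod_u(1+\tau_us_u)$. Writing $\langle\cdot\rangle$ for posterior expectation,

$$D(y)=\tfrac12\tanh(y_m/\sigma^2)\,(1+\langle s_m\rangle).\tag{1}$$

Omitting the observation $y_u$ amounts to setting $\tau_u=0$.

### B.2 Background facts

**(F1) Contraction** (Caffarelli, 2000; for regularity, Cordero-Erausquin and Figalli, 2019). Let $\rho=e^{-W}$ be a probability density on $\mathbb R^M$, with $W$ smooth and $I\preceq\nabla^2W\preceq CI$ for some finite $C$. The Brenier map $T$ from $\varphi$ to $\rho$ is a smooth diffeomorphism with symmetric Jacobian, and

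$$0\prec\nabla T\preceq I,\qquad \varphi(g)=\rho(T(g))\det\nabla T(g).$$

**(F2) Self-avoiding walks** (Weitz, 2006; Jung and Shah, 2006). The mean $\langle s_m\rangle$ equals the root mean of an Ising model with coupling $\theta$ on a finite tree. Each vertex has at most four children, and a vertex at depth $j$ is a copy of a pixel in $B_j(m)$. Some leaves are pinned to $\pm1$ by a rule independent of the fields. Every other copy of $u$ carries the field $\tau_u$.

**(F3) Positive correlation** (Fortuin et al., 1971). In a ferromagnetic Ising model with arbitrary real fields, increasing functions have nonnegative covariance. Their conditional means are increasing in the conditioned spins.

**(F4) Importance sampling** (Agapiou et al., 2017, Thm. 2.1). Take $n$ independent samples from a law $P$, weighted by a likelihood $g$. The self-normalized estimate of the posterior mean of a function bounded by one has mean squared error at most $4\chi/n$, where $\chi=\mathbb E_Pg^2/(\mathbb E_Pg)^2$.

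### B.3 Messages on a tree

Put $x\oplus x'=(x+x')/(1+xx')$. On a rooted tree, let $\mu_u$ be the mean of $s_u$ in the model restricted to the subtree of $u$. Summing over the children gives

$$\mu_u=\tau_u\oplus\nu_u,\qquad \nu_u=\bigoplus_{v\text{ child of }u}\theta\mu_v .\tag{2}$$

For a child $v$ of $u$,

$$\langle s_v\mid s_u\rangle=\mu_v\oplus\theta s_u=\alpha_v+\beta_vs_u,\qquad \alpha_v=\frac{(1-\theta^2)\mu_v}{1-\theta^2\mu_v^2},\quad \beta_v=\frac{\theta(1-\mu_v^2)}{1-\theta^2\mu_v^2}.\tag{3}$$

**Lemma 7.** *Consider a finite rooted tree with at most four children per vertex, allowing pinned leaves with $\mu_u=\pm1$. Suppose the $\tau_u$ lie in a commutative unital Banach algebra, with $\|\tau_u\|\le w$ for some $w\ge1$. If $\theta\le1/(128w^2)$, then (2) is well defined in the algebra, with $\|\nu_u\|\le1/(2w)$ and $\|\mu_u\|\le3w$.*

*Proof.* If $\|x\|\|x'\|\le1/2$, the Neumann series gives $\|x\oplus x'\|\le2(\|x\|+\|x'\|)$. Induct from the leaves. Each $\theta\mu_v$ has norm at most $1/(32w)$. Combining four such terms in two pairs gives $\|\nu_u\|\le1/(2w)$. Then $\|\mu_u\|\le2(w+1/2)\le3w$. ∎

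## Appendix C. Main proofs

### C.1 Flat chords of a softmax

**Lemma 8.** *Let $a\ge1$, $0<\eta\le1/(2a^2)$ and $\Lambda>0$. There is $\kappa=\kappa(a,\eta,\Lambda)>0$ with the following property. Let $\psi(z)=\log\sum_{i=1}^ne^{k_i\cdot z+c_i}$, and let $\mathcal K\subseteq[M]$ be nonempty with $\log n\le\kappa|\mathcal K|$. Then there exist $l\in\mathcal K$, random vectors $z,d\in\mathbb R^M$, and an event $\Omega$ of probability at least $1/2$ such that:*

*(i) On $\Omega$, we have $\|d-e_l\|\le\eta$ and $\Delta:=\psi(z+ad)+\psi(z-ad)-2\psi(z)\le1/5$.*

*(ii) For every measurable $h\ge0$ and every $t\in[-a,a]$,*

$$\mathbb E[h(z)\mathbf 1_\Omega]\le2\,\mathbb Eh(Z),\qquad \mathbb E[h(z+td)\mathbf 1_\Omega]\le e^{3a^2}\mathbb Eh(Z).$$

*If $\sum_{u\in\mathcal K}k_{i,u}^2\le\Lambda^2|\mathcal K|$ for every $i$, we may take $d=e_l$.*

*Proof.* **Choosing the coordinate.** Let $P_i=\int\pi_i\varphi$ and $\rho_i=\pi_i\varphi/P_i$, so that $\sum_iP_i\rho_i=\varphi$. Up to an affine function, $-\log\rho_i(z)$ equals $\|z\|^2/2+\psi(z)$. Since $\psi$ is convex with bounded Hessian, (F1) supplies a map $T_i$ from $\varphi$ to $\rho_i$. Also, $\pi_i\le1$ gives

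$$\sum_iP_i\,\mathrm{KL}(\rho_i\|\varphi)\le-\sum_iP_i\log P_i\le\log n .$$

Let $G$ be standard Gaussian. By (F1) and Gaussian integration by parts,

$$\mathrm{KL}(\rho_i\|\varphi)=\mathbb E\Big[\tfrac12\|T_i(G)-G\|^2+\operatorname{tr}(\nabla T_i(G)-I)-\log\det\nabla T_i(G)\Big]\ge\tfrac12\mathbb E\|\nabla T_i(G)-I\|_F^2 .$$

The inequality uses $x-1-\log x\ge(1-x)^2/2$ on $(0,1]$.

Draw an index $J$ with probabilities $P_i$, independently of $G$. Averaging over $\mathcal K$, we find $l\in\mathcal K$ with

$$\mathbb E\|(\nabla T_J(G)-I)e_l\|^2\le2\kappa .$$

**Constructing the chord.** Define $z$ and $d$ by

$$z\pm ad=T_J(G\pm ae_l).$$

Then $d-e_l=\frac1{2a}\int_{-a}^a(\nabla T_J(G+te_l)-I)e_l\,dt$. The likelihood ratio of $G+te_l$ to $G$ has second moment $e^{t^2}$, so Cauchy–Schwarz gives

$$\mathbb E\|d-e_l\|\le e^{a^2/2}\sqrt{2\kappa}.\tag{4}$$

**Its points are typical.** Fix $i$ and $t\in[-a,a]$, and put $\gamma=(1+t/a)/2$. When $J=i$, we have $z+td=U(G)$, where

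$$U(g)=\gamma T_i(g+ae_l)+(1-\gamma)T_i(g-ae_l).$$

This map has a symmetric positive definite Jacobian, so it is injective. Concavity of $\log\rho_i$ and of $\log\det$, together with (F1), gives

$$\rho_i(U(g))\det\nabla U(g)\ge\varphi(g+ae_l)^\gamma\varphi(g-ae_l)^{1-\gamma}=\varphi(g)e^{-tg_l-a^2/2}.$$

At $t=0$, the concavity gap of $\log\rho_i$ is exactly $(a^2\|d\|^2+\Delta)/2$, and the right side can be multiplied by its exponential. Multiply by $h(U(g))$, change variables, and average over $i$. We obtain

$$\mathbb Eh(Z)\ge\mathbb E\big[h(z+td)\,e^{-tG_l-a^2/2}\big],\tag{5}$$

$$\mathbb Eh(Z)\ge\mathbb E\big[h(z)\,e^{\Delta/2-a^2(1-\|d\|^2)/2}\big].\tag{6}$$

**It is flat.** Note that $\Delta\ge0$ and $1-\|d\|^2\le2\|d-e_l\|$. Jensen's inequality in (6), with $h=1$, yields

$$\mathbb E\Delta\le2a^2\,\mathbb E\|d-e_l\|.$$

Let $\Omega=\{|G_l|\le2,\ \|d-e_l\|\le\eta,\ \Delta\le1/5\}$. By (4) and Markov's inequality, $\mathbb P(\Omega)\ge1/2$ for small $\kappa$. On $\Omega$, the exponential in (5) is at least $e^{-3a^2}$. The exponential in (6) is at least $e^{-a^2\eta}\ge1/2$. This proves (i) and (ii).

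**Bounded keys.** In this case take $z=Z$ and $d=e_l$. Since $\nabla\psi$ is an average of keys, integration by parts and the Gaussian maximal inequality give

$$\sum_{u\in\mathcal K}\mathbb E\,\partial_u^2\psi(Z)=\mathbb E\sum_{u\in\mathcal K}Z_u\partial_u\psi(Z)\le\mathbb E\max_i\sum_{u\in\mathcal K}k_{i,u}Z_u\le\Lambda\sqrt{2|\mathcal K|\log n}.$$

Choose $l\in\mathcal K$ with $\mathbb E\,\partial_l^2\psi(Z)\le\Lambda\sqrt{2\kappa}$. The Gaussian shift formula gives (ii) on the event $\{|Z_l|\le2\}$. Since $\Delta=\int_{-a}^a(a-|t|)\partial_l^2\psi(Z+te_l)\,dt$, it also gives

$$\mathbb E[\Delta\mathbf 1_{\{|Z_l|\le2\}}]\le a^2e^{3a^2}\Lambda\sqrt{2\kappa}.$$

Take $\Omega=\{|Z_l|\le2,\ \Delta\le1/5\}$, and decrease $\kappa$ if necessary. ∎

**Lemma 9.** *Let $F$ be a softmax retrieval with $|v_i|\le V$, and let $\psi$ be the logarithm of its denominator. If $\psi(y+au)+\psi(y-au)-2\psi(y)\le1/5$ for $y,u\in\mathbb R^M$, then $t\mapsto F(y+tu)$ is analytic and bounded by $3V$ on the complex disc $|t|<a/2$.*

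*Proof.* Let $\mathbb E_\pi$ denote averaging over entries with weights $\pi_i(y)$. Put $\xi_i=k_i\cdot u-c$, choosing $c$ so that $\mathbb E_\pi e^{a\xi}=\mathbb E_\pi e^{-a\xi}$. By hypothesis, the product of these two numbers is at most $e^{1/5}$. For $|t|<a/2$,

$$\mathbb E_\pi|e^{t\xi}-1|^2\le\mathbb E_\pi(e^{a|\xi|/2}-1)^2\le2\,\mathbb E_\pi(\cosh a\xi-1)\le2(e^{1/10}-1)<\tfrac14 .$$

In $F(y+tu)=\mathbb E_\pi[ve^{t\xi}]/\mathbb E_\pi e^{t\xi}$, the denominator thus has modulus at least $1/2$, and the numerator has modulus at most $3V/2$. ∎

### C.2 A pole of the Bayes denoiser

Put $\delta=\min(\sigma/40,\pi\sigma^2/4)$.

**Lemma 10.** *There are $C_0,C_1>0$, depending only on $\sigma$ and $\theta$, with the following property. Let $b\ge C_0$, and let $l=u_0,\dots,u_j=m$ be a shortest path with $1\le j\le r$. Let $y,d\in\mathbb R^M$ satisfy*

$$|y_l|\le1+20\sigma,\qquad\sum_{i=1}^j|y_{u_i}|\le(1+20\sigma)r,\qquad|y_m|\ge\sigma/20,\tag{7}$$

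*together with $|d_l-1|\le1/2$ and $2b\sigma|d_u|\le\delta$ for $u\ne l$. Assume either that $G_0$ is a tree and $\theta\le1/128$, or that $d=e_l$. Write $y(t)=y+\sigma td$.*

*Then there are analytic functions $N,Q$ on $|t|<2b$, bounded in terms of $\sigma,\theta,b$ only, with $N(t)=Q(t)D(y(t))$ for real $t$. Moreover, there is $t_0$ with*

$$|t_0|\le C_0,\qquad\operatorname{Im}t_0\ge\sigma,\qquad Q(t_0)=0,\qquad|N(t_0)|\ge e^{-C_1r}.$$

*Proof.* Write $\langle s_m\mid s_l\rangle=\alpha+\beta s_l$. Let $o$ be the posterior odds of $s_l=-1$ against $s_l=1$ when $y_l$ is omitted. None of $\alpha,\beta,o$ depends on $y_l$. The posterior probability of $s_l=-1$ is $o/(\lambda(y_l)+o)$. By (1), $N=QD$ holds with

$$Q=\lambda(y_l)+o,\qquad N=\tanh(y_m/\sigma^2)\big[\tfrac12(1+\alpha+\beta)Q-\beta o\big].$$

Evaluate all these quantities at $y(t)$. We first show that $\alpha,\beta,o$ extend analytically to the disc and satisfy

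$$|\alpha|\le8,\quad|\beta|\le1,\quad\operatorname{Re}o>0,\quad c\le|o|\le1/c,\quad|\beta|\ge c^{\,j+1}\prod_{i=1}^j|1-\tau_{u_i}^2|,\tag{8}$$

where $0<c<1$ depends only on $\theta$.

**Tree case.** For $u\ne l$, we have $|y_u(t)-y_u|\le\delta$. Hence $\operatorname{Re}\lambda(y_u(t))>0$ and $|\tau_u|\le1$. Root the tree at $l$ and set $\tau_l=0$. Apply Lemma 7, with $w=1$, in the algebra of bounded analytic functions on the disc. It gives $|\nu_u|\le1/2$ and $|\mu_u|\le3$.

Thus $o=(1-\nu_l)/(1+\nu_l)$ has positive real part and modulus in $[1/3,3]$. In (3), we have $|\alpha_v|\le4$ and $|\beta_v|\le1/2$. Composing (3) along the path gives $|\alpha|\le8$ and $\beta=\prod_{i=1}^j\beta_{u_i}$. Finally,

$$|1-\mu_v^2|=\frac{|1-\tau_v^2|\,|1-\nu_v^2|}{|1+\tau_v\nu_v|^2}\ge\tfrac13|1-\tau_v^2|,$$

so $|\beta_v|\ge\theta|1-\tau_v^2|/4$. This proves (8).

**Case $d=e_l$.** Now $\alpha,\beta,o$ are real constants, with $|\alpha|,|\beta|\le1$ and $|\log o|\le8\operatorname{artanh}\theta$. To bound $\beta$ from below, set $\tau_l=0$ and condition on all spins off the path. By (F3) and the law of total covariance, $\operatorname{Cov}(s_l,s_m)$ is at least the expected conditional covariance.

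A shortest path has no chords, so the conditional model is a chain. Root it at $l$. Its messages satisfy

$$|\operatorname{artanh}\mu_{u_i}-\operatorname{artanh}\tau_{u_i}|\le4\operatorname{artanh}\theta .$$

Consequently $1-\mu_{u_i}^2\ge c'(1-\tau_{u_i}^2)$ for some $c'=c'(\theta)>0$, and the conditional variance of $s_l$ is at least $c'$. By (3), the conditional covariance is at least $c'\prod_{i=1}^j\theta c'(1-\tau_{u_i}^2)$. Since $\beta=\operatorname{Cov}(s_l,s_m)/\operatorname{Var}(s_l)$ and $\operatorname{Var}(s_l)\le1$, this proves (8).

**Locating the pole.** Put $\zeta=y_l(t)/\sigma^2$, and consider the rectangle $|\operatorname{Re}\zeta|\le L_0$, $0\le\operatorname{Im}\zeta\le2\pi$. Choose $L_0$ so that $e^{-1/(2\sigma^2)}\sinh L_0>1/c$. By (7) and $d_l\ge1/2$, the corresponding $t$ lie in a disc $|t|\le C_0$, with $C_0$ independent of $b$.

On the horizontal sides, $\lambda>0$. On the vertical sides, $|\lambda|>|o|$. Hence $\lambda+\gamma o$ does not vanish on the boundary for any $\gamma\in[0,1]$. Since $\cosh$ has zeros inside the rectangle, the argument principle gives a zero $t_0$ of $Q$ there. At this zero $\operatorname{Re}\lambda<0$, so $\operatorname{Im}\zeta>\pi/2$. It follows that $\operatorname{Im}t_0=\sigma\operatorname{Im}\zeta/d_l\ge\sigma$.

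**Its strength.** The identity $|\tanh(x+ix')|^2=(\sinh^2x+\sin^2x')/(\sinh^2x+\cos^2x')$ shows that, throughout the disc,

$$\tanh\frac1{40\sigma}\le|\tanh(y_m(t)/\sigma^2)|\le1 .$$

For $u\ne l$, writing $\lambda=\lambda(y_u(t))$,

$$|1-\tau_u^2|=\frac{4|\lambda|}{|1+\lambda|^2}\ge\min(|\lambda|,|\lambda|^{-1})\ge e^{-C'(1+|y_u|)},$$

where $C'$ depends only on $\sigma$. At $t_0$ we have $N=-\tanh(y_m/\sigma^2)\beta o$, so (7) and (8) give $|N(t_0)|\ge e^{-C_1r}$. The upper bounds on $N$ and $Q$ follow from (8) and $|y_l(t)|\le1+20\sigma+3\sigma b$. ∎

### C.3 Full statement and proof of Theorem 1

**Theorem 1 (Memory lower bound; full statement).** *Fix $\sigma>0$ and $0<\theta<1$. There is $C\ge1$ such that, for all $p\ge0$ and $\Lambda>0$, there are $\kappa>0$ and $r_0\ge1$ with the following property.*

*Consider the on–off prior, an integer $r\ge r_0$, and a pixel $m$ for which $\mathcal K=B_r(m)\setminus\{m\}$ is nonempty. Let $F$ be a softmax retrieval with $\log n\le\kappa|\mathcal K|$ and $|v_i|\le e^{pr}$. Assume at least one of the following:*

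*(a) $G_0$ is a tree and $\theta\le1/128$.*

*(b) $\sum_{u\in\mathcal K}k_{i,u}^2\le\Lambda^2|\mathcal K|$ for every $i$.*

*Then $\mathcal E(F)\ge e^{-Cr}$.*

*Proof.* With $C_0,C_1$ from Lemma 10, set

$$C_2=C_1+2C_0,\qquad b=4(p+C_2+1),\qquad a=4b,\qquad\eta=\min\Big(\frac1{2a^2},\frac\delta{2b\sigma}\Big).$$

Take $\kappa=\kappa(a,\eta,\sigma\Lambda)$ from Lemma 8.

Write $\mathcal E=\mathcal E(F)$. There is a clean image $x\in\{-1,0,1\}^M$ with $\mathbb E|(F-D)(x+\sigma Z)|^2\le\mathcal E$. Apply Lemma 8 to the log-denominator of $z\mapsto F(x+\sigma z)$, taking $d=e_l$ in case (b). Set $y=x+\sigma z$ and $y(t)=y+\sigma td$, and fix a shortest path $l=u_0,\dots,u_j=m$.

Consider the four conditions

$$|z_l|\le20,\qquad\sum_{i=1}^j|z_{u_i}|\le20r,\qquad|y_m|\ge\sigma/20,\qquad\int_{-b}^b|(F-D)(y(t))|^2dt\le20be^{3a^2}\mathcal E .$$

By Lemma 8(ii), each fails on a subset of $\Omega$ of probability at most $1/10$. For the third we use the bound $(2\pi)^{-1/2}$ on the Gaussian density, and for the others Markov's inequality. Since $\mathbb P(\Omega)\ge1/2$, some outcome in $\Omega$ satisfies all four. Fix it.

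Lemmas 9 and 10 now apply. The function

$$\Phi(t)=N(t)-Q(t)F(y(t))$$

is analytic on $|t|<2b$, and it equals $Q\cdot(D-F)$ on the real segment. For a constant $C_3=C_3(\sigma,\theta,p)$,

$$|\Phi|\le C_3e^{pr},\qquad\int_{-b}^b|\Phi(t)|\,dt\le C_3\sqrt{\mathcal E},\qquad|\Phi(t_0)|\ge e^{-C_1r}.$$

Apply Cauchy's formula at $t_0$ to $\Phi(t)\exp\big(r(it-t^2/b)\big)$ on the rectangle $|\operatorname{Re}t|\le b$, $0\le\operatorname{Im}t\le b/2$. The exponential factor has modulus:

- at most $1$ on the bottom side;
- at most $e^{-rb/4}$ on the other three sides;
- at least $e^{-2C_0r}$ at $t_0$.

The point $t_0$ lies inside the rectangle, at distance at least $\min(\sigma,2)$ from its boundary. Hence, for a constant $C_4=C_4(\sigma,\theta,p)$,

$$e^{-C_2r}\le C_4\big(\sqrt{\mathcal E}+e^{(p-b/4)r}\big)=C_4\big(\sqrt{\mathcal E}+e^{-(C_2+1)r}\big).$$

If $r>\log(2C_4)$, this forces $\sqrt{\mathcal E}\ge e^{-(C_2+1)r}$. Take $C=2(C_2+1)$. ∎

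### C.4 Proof of Theorem 2

*Proof.* Use the tree in (F2). In the variables $x_u=\operatorname{artanh}\mu_u$, recursion (2) reads

$$x_u=\operatorname{artanh}\tau_u+\sum_{v\text{ child of }u}\operatorname{artanh}(\theta\tanh x_v).$$

Each summand is $\theta$-Lipschitz in $x_v$ and bounded by $\operatorname{artanh}\theta$. Omitting the observations outside $B_r(m)$ leaves all fields at depth at most $r$ unchanged. It therefore changes each unpinned $x_u$ at depth $r$ by at most $8\operatorname{artanh}\theta\le1$, and the root by at most $(4\theta)^r\le2^{-r}$. The first claim follows from (1).

The cropped PLD depends only on $Y_B$, where $B=B_r(m)$. By orthogonality,

$$\mathcal E(F)=\mathcal E(D^r)+\mathbb E|F(Y)-D^r(Y)|^2 .$$

At each $y$, it is the self-normalized importance sampling estimate of $D^r(y)$. The constant in (F4) is

$$\chi(y)=\sum_{x_B}\frac{\mathbb P(x_B\mid y_B)^2}{\mathbb P(x_B)}\le\sum_{x_B}\frac{\mathbb P(x_B\mid y_B)}{\mathbb P(x_B)}.$$

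Thus $\mathbb E\chi(Y)\le3^{|B|}$, which proves the second claim. ∎

### C.5 Proofs of Corollaries 3 and 4

**Ball sizes.** In a dyadic tree of side $\ell$, let $d_\ell$ be the largest distance between two corners, and let $d'_\ell$ be the largest distance from a pixel to a corner. The construction gives

$$d_1=d'_1=0,\qquad d_{2\ell}\le2d_\ell+3,\qquad d'_{2\ell}\le d'_\ell+3+d_\ell .$$

By induction, both are at most $3\ell-3$, and every dyadic square of side $\ell$ has tree diameter at most $3\ell$. Therefore, on both the dyadic tree and the full grid,

$$r^2/36\le|B_r(m)|\le(2r+1)^2\tag{9}$$

whenever $r$ lies between $3$ and the image side. On a complete binary tree of depth at least $r$, we have $2^{\lfloor r/2\rfloor}\le|B_r(m)|\le3\cdot2^r$.

*Proof of Corollary 3.* If $H\ge1/\epsilon$, both lower bounds are immediate for small $\epsilon$. Otherwise, combine the heads into one retrieval with $R^H$ entries and values bounded by $\epsilon^{-q-1}$. With $C$ from Theorem 1, take $r=\lceil C^{-1}\log(1/\epsilon)\rceil-1$. For small $\epsilon$, we have $r\ge r_0$ and $e^{-Cr}>\epsilon$, and the values are at most $e^{2C(q+1)r}$. Theorem 1(a) forces

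$$H\log R>\kappa(|B_r(m)|-1).$$

For the upper bounds, use Theorem 2 with $r=\lceil\log_4(2/\epsilon)\rceil$ and $n=\lceil8\cdot3^{|B_r(m)|}/\epsilon\rceil$. The ball estimates finish both parts. ∎

*Proof of Corollary 4.* Take $\kappa,r_0$ from Theorem 1 with $p=0$ and $\Lambda^2=8\Lambda_0^2$. By (9), we can choose $r\ge r_0$ of order $\sqrt{\log n}$ such that $K=|\mathcal K|$ satisfies $\log n\le\min(\kappa,1/2)K$.

Conditionally on $s$, the nonzero pixels are independent signs. Hence $\mathbb Ee^{u\cdot X}\le e^{\|u\|^2/2}$ for every $u$. With $G$ standard Gaussian in $\mathbb R^{\mathcal K}$,

$$\mathbb E\exp\frac{\|(AX)_{\mathcal K}\|^2}{4\Lambda_0^2}=\mathbb E\exp\frac{G\cdot(AX)_{\mathcal K}}{\sqrt2\Lambda_0}\le\mathbb Ee^{\|G\|^2/4}=2^{K/2}.$$

The probability that some key $Ax^{(i)}$ violates condition (b) is therefore at most $n2^{K/2}e^{-2K}\le e^{-K}\le1/n$. Theorem 1(b) gives the lower bound. For the upper bound, use Theorem 2 with $r=\lfloor c'\sqrt{\log n}\rfloor$ and $c'$ small. ∎

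### C.6 Proof of Theorem 5

*Proof.* Put $W(\omega)=1+\|\omega\|_1$. Let $\mathcal W$ consist of the functions $f(y)=\int e^{i\omega\cdot y}\varrho(d\omega)$, with $\varrho$ a complex measure, for which

$$\|f\|_{\mathcal W}=\int W\,d|\varrho|<\infty .$$

Since $W(\omega+\omega')\le W(\omega)W(\omega')$, this is a commutative unital Banach algebra.

The function $1-\tau=2/(1+\lambda)$ is Schwartz. Thus $\|\tau(y_u)\|_{\mathcal W}\le w$ for some $w\ge1$ depending only on $\sigma$. Set $\theta_0=1/(128w^2)$. By (F2) and Lemma 7, $\|\langle s_m\rangle\|_{\mathcal W}\le3w$.

For $L\ge1$, multiply the factor $\tanh(y_m/\sigma^2)$ in (1) by a rescaled smooth cutoff with values in $[0,1]$, equal to one on $[-L,L]$ and zero outside $[-2L,2L]$. The truncated factor has one-dimensional Sobolev $H^2$ norm $O(\sqrt L)$. By Cauchy–Schwarz, its $\mathcal W$ norm is also $O(\sqrt L)$. The resulting function $f$, with Fourier measure $\varrho$, satisfies

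$$\|f\|_{\mathcal W}\le C\sqrt L,\qquad\mathcal E(f)\le\mathbb P(|Y_m|>L)\le Ce^{-cL^2}.$$

Now let $g(x)=\mathrm{gelu}(x+1)-2\,\mathrm{gelu}(x)+\mathrm{gelu}(x-1)$. Since $\mathrm{gelu}''(x)=(2-x^2)\varphi(x)$, the function $g$ is bounded with Gaussian tails, and

$$g_0:=\int g(x)e^{-ix}dx=4(1-\cos1)e^{-1/2}>0 .$$

Therefore $e^{ix}=g_0^{-1}\int g(x-t)e^{it}dt$. Define

$$\tilde f(y)=g_0^{-1}\operatorname{Re}\iint_{|t|\le LW(\omega)}g(\omega\cdot y-t)e^{it}\,dt\,\varrho(d\omega).$$

Because $|X_u|\le1$, we have $\mathbb P(|\omega\cdot Y|>LW(\omega)/2)\le Ce^{-cL^2}$ uniformly in $\omega$. On the complementary event, the omitted part of the $t$-integral is at most $Ce^{-cL^2}$, and it is always bounded. Minkowski's inequality gives

$$\|f(Y)-\tilde f(Y)\|_{L^2}\le C\sqrt L\,e^{-cL^2}.$$

The function $\tilde f$ is a signed mixture of the bounded functions $g(\omega\cdot y-t)$, with total mass at most $2L\|f\|_{\mathcal W}/g_0\le CL^{3/2}$. Sampling $\lfloor R/3\rfloor$ terms gives expected squared $L^2$ error at most $CL^3/R$, so some sample attains this bound. Each term uses three GELU units, and the absolute output weights sum to at most $CL^{3/2}$. Take $L=C'\sqrt{\log R}$ with $C'$ large. ∎

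### C.7 Proof of Proposition 6

*Proof.* We have $SY=D(Y)$, so $\mathbb E[X_m\mid SY]=D(Y)$. The PLD is the self-normalized importance sampling estimate of this conditional mean. For the scalar Gaussian channel $SX\mapsto SY$, direct integration shows that the constant in (F4) has mean

$$\mathbb E\chi=1+\frac{\operatorname{Var}(SX)}{\sigma^2\|S\|^2}\le1+\frac{\|\Sigma\|_2}{\sigma^2}.$$

Clip $X_m$ to $[-L,L]$. By (F4), estimating the clipped conditional mean has mean squared error at most $4L^2\mathbb E\chi/n$. Clipping changes the estimator by at most $\max_i(|x_m^{(i)}|-L)_+$. By Jensen's inequality, it changes the target by at most $\mathbb E(|X_m|-L)_+^2$ in mean square. Hence

$$\mathbb E\,\mathcal E(F)\le12L^2\,\mathbb E\chi/n+3(n+1)\,\mathbb E(|X_m|-L)_+^2 .$$

Take $L=C'\sqrt{\log n}$ with $C'$ large. ∎
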